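# Merge and Test: A Dichotomy for Multi-Objective Combinatorial Optimization under Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box multi-objective combinatorial optimization searches an exponentially large space using one noisy scalarized reward per evaluation. We determine when a division into overlapping subproblems makes this tractable. Suppose that the subproblems form a tree and that each hidden objective is a sum over subproblems. For every continuous semialgebraic scalarization, and more generally every tame one, a single geometric condition decides the question. Say that the scalarization has a *ledge* if, along some line, it is constant on a segment and larger further on. With a ledge, every algorithm suffers linear regret for exponentially many rounds. Without one, a single polynomial-time algorithm has regret at most $4NT^{1-c}$ against the global optimum. Here $N$ is the total size of the subproblems and $c>0$ depends only on the scalarization. The algorithm is not told the objectives, their number $m$, or the scalarization. For all concave Lipschitz scalarizations we obtain $c=\Omega(m^{-4})$. We also prove that $c=O(1/m)$ is unavoidable, which rules out $\sqrt T$ regret, and that bounded treewidth is necessary even with unlimited computation.

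## 1 Introduction

In multi-objective combinatorial optimization (MOCO), a discrete solution $x$ has objective values $\mathbf f(x)\in\mathbb R^m$, and a scalarization $\phi$ combines them into one reward. Often only that reward can be measured. A benchmark reports the throughput of the slowest pipeline stage, or a user rates a design without disclosing the criteria. The learner then faces an exponential space and a nonlinear reward with one noisy number per trial.

Singh et al. (2026) cast MOCO as such a full-bandit problem. Their Divide & Learn framework rests on an appealing principle: if the decision splits into small overlapping subproblems, regret should be governed by the subproblems, whatever the scalarization. For weighted sums of objectives that add over subproblems, this follows from linear bandit theory. Nonlinear scalarizations couple all the subproblems. Maximizing the minimum of two additive objectives already contains Partition, so local improvement can stall. Dynamic programming overcomes this, but its states are partial objective values, which the learner never sees.

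We identify exactly the tame scalarizations for which the principle holds. The boundary differs from the one for known objectives. The Tchebycheff reward $\min\{f_1,f_2\}$ can be optimized to any accuracy $\varepsilon$ in time polynomial in the instance size and $1/\varepsilon$. The reward $\max\{f_1,f_2\}$, which is trivial when $\mathbf f$ is known, needs exponentially many evaluations.

**Contributions.**

- We prove a **dichotomy for all tame scalarizations** (Theorem 5.2). Those without a ledge admit polynomial regret in polynomial time. Those with a ledge need exponentially many evaluations, even without noise. The tractable side includes nonsmooth, nonmonotone and multimodal scalarizations.
- We give one algorithm, **Merge & Test (M&T)**, for the whole tractable side. It learns a dynamic program from scalar rewards and certifies near-optimality with polynomially many tests. Its guarantee is uniform over concave Lipschitz scalarizations (Theorem 5.3).
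- We prove that the **form of the guarantee is necessary**. The exponent of $T$ must approach $1$ as $m$ grows (Theorem 6.1), and no class of interaction graphs of unbounded treewidth admits such a guarantee (Theorem 6.2).

## 2 Related Work

**Combinatorial Bandits.** Linear rewards admit $\sqrt T$ regret under full-bandit feedback (Dani et al., 2008; Cesa-Bianchi and Lugosi, 2012), and polynomial rewards reduce to linear ones by lifting. Amin et al. (2011) treat sums of local terms on graphs of bounded treewidth, which corresponds to linear $\phi$. Nie et al. (2023) convert noise-tolerant offline approximation algorithms into bandit algorithms. Han et al. (2021) separate polynomial from non-polynomial links for one objective, a known link and adversarial rewards. Our model is stochastic, and its dividing line is different.

**Bandits with Hidden Indices.** Nonlinear functions of a few linear forms have been studied with continuous actions (Tyagi et al., 2013; Rajaraman et al., 2024) or randomly drawn candidate actions (Liu et al., 2026). A flat ReLU region is known to cause exponential lower bounds (Dong et al., 2021). The hard side of our dichotomy uses the same idea. The new content is that there is no other obstruction.

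**Nonlinear Discrete Optimization.** With known objectives, rounding and dynamic programming give approximation schemes (Papadimitriou and Yannakakis, 2000; Mittal and Schulz, 2013). The closest results for hidden objectives are those of Hunkenschröder et al. (2023) and Dadush et al. (2023). They minimize $g(Wx)$ exactly over $\{0,1\}^n$ for an unknown bounded integer matrix $W$ and separable or sharp convex $g$. They use exact gradients and the continuous relaxation. We use only noisy values of feasible solutions.

**Sources of Our Techniques.** Splitting states by counterexamples comes from automata learning (Angluin, 1987; Sakakibara, 1990; Rivest and Schapire, 1993), where an oracle supplies the counterexamples. Gopalan et al. (2012) learn functions of a few halfspaces through branching programs under the uniform distribution, which does not locate a rare optimum. Subset sums in tame sets are studied by Fox et al. (2023). Lemma C.1 is a qualitative o-minimal analogue of Theorem 1.3 of Grebennikov and Kwan (2025), and our pruning step is an approximate form of "dropping to a subspace" (Kwan and Sauermann, 2023). Theorem 6.2 parallels the conditional treewidth lower bound of Grohe (2007), but is information-theoretic.

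## 3 Preliminaries

**Problem Statement.** Let $\Omega=[0,1]^m$. We maximize
$$r(x)=\phi(\mathbf f(x)),\qquad x\in\mathcal X,$$
where $\mathcal X$ is a known set of assignments to $n$ discrete variables. The maps $\mathbf f:\mathcal X\to\Omega$ and $\phi:\Omega\to[0,1]$ are unknown. All norms are Euclidean.

**Tame Scalarizations.** We call $\phi$ *tame* if it is continuous and definable in a polynomially bounded o-minimal structure on the real field. Continuous semialgebraic functions are tame. So is every continuous function built from arithmetic, $\min$, $\max$, fixed real powers, and analytic functions restricted to compact boxes (Miller, 1994). Appendix C lists the standard facts that we use.

**Cubes.** A *cube* consists of a base point $p\in\mathbb R^m$ and *generators* $(b_i)_{i\in I}$, which may be linearly dependent. Its *vertices* are the points $p+b_Z$, where $Z\subseteq I$ and $b_Z=\sum_{i\in Z}b_i$. If they lie in $\Omega$, its *oscillation* is
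$$\operatorname{osc}=\max_{Z\subseteq I}|\phi(p+b_Z)-\phi(p)|.$$
The generators *$(\kappa,\eta)$-span* a subspace $V$ if, for every unit vector $\ell\in V$, at least $\kappa$ indices satisfy $|\langle\ell,b_i\rangle|\ge\eta$.

## 4 The M&T Algorithm

### 4.1 Online Learning Formulation

In round $t\le T$ the learner plays $x_t\in\mathcal X$ and observes $r(x_t)+\xi_t$. The noise satisfies $|\xi_t|\le1$ and has mean zero given $x_t$ and the past. The regret is
$$R(T)=T\max_{x\in\mathcal X}r(x)-\mathbb E\sum_{t=1}^T r(x_t).$$

**Definition 4.1 (Assumptions).**

- **H.1 (Tree of Subproblems).** Sets $S_1,\dots,S_K$ covering $[n]$ are the nodes of a known rooted tree, and the nodes containing any one variable are connected. Each $S_k$ has an explicit list $\mathcal X^k$ of allowed assignments. Writing $x^{(k)}$ for the restriction of $x$ to $S_k$, we have $\mathcal X=\{x: x^{(k)}\in\mathcal X^k\text{ for all }k\}\neq\emptyset$.
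- **H.2 (Local Objectives).** $\mathbf f(x)=\sum_k g_k(x^{(k)})$ for arbitrary unknown functions $g_k:\mathcal X^k\to\mathbb R^m$.

We assume that each node has at most two children. Duplicating subproblems achieves this and at most doubles $K$. Children are numbered before parents, so $K$ is the root. The *size* of the instance is $N=\sum_k|\mathcal X^k|$.

The model includes the sliding windows of Singh et al., interaction graphs of bounded treewidth, and paths in layered graphs. It also includes knapsack with integer weights, using the running weight as an auxiliary variable. The reward $r$ is generally not a sum over subproblems.

### 4.2 Algorithm Overview

A dynamic program merges partial solutions whose objective vectors are close. M&T cannot see those vectors, so it begins by merging everything it can. It then tests the merges and undoes one whenever the rewards contradict it. The main difficulty is to show that passing polynomially many tests rules out a much better solution.

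#### 4.2.1 Merging Partial Solutions

A *partial solution at $k$* is a consistent choice of allowed assignments on the subtree of $k$. Its *interface* is its restriction to the variables that $S_k$ shares with its parent. The interface at the root is empty. By H.1, the part of a solution on the subtree of $k$ can be replaced by any partial solution with the same interface.

The algorithm keeps a list $\mathcal U_k$ of partial solutions at $k$, called *representatives*. A *candidate at $k$* is a partial solution whose restriction to each child's subtree is a representative. Each candidate $v$ is assigned a representative $\operatorname{rep}(v)\in\mathcal U_k$ with the same interface.

A *trace* is a sequence $(v_1,\dots,v_K)$ of candidates such that $v_k$ restricts to $\operatorname{rep}(v_j)$ on the subtree of each child $j$. Taking from each $v_k$ its assignment to $S_k$ gives a solution, because $\operatorname{rep}$ preserves interfaces. Conversely, each solution $x$ arises from exactly one trace $(v_k(x))_k$, built from the leaves upward.

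The *proxy* of $x$ is the solution $\operatorname{rep}(v_K(x))$. The *hybrids* $x^{[0]},\dots,x^{[K]}$ lead from $x$ to its proxy. We set $x^{[0]}=x$. The part of $x^{[k-1]}$ on the subtree of $k$ is $v_k(x)$, and replacing it by $\operatorname{rep}(v_k(x))$ gives $x^{[k]}$. All hybrids are feasible.

#### 4.2.2 Testing the Merges

A *pin* is a condition on traces of the form "$v_k=v$" for a candidate $v$, or "$\operatorname{rep}(v_k)=u$" for a representative $u$. Number all the candidates and give the $i$-th one cost $2^i$, so that different sets of candidates have different total costs.

For a satisfiable set $P$ of pins, let $x_P$ be the solution with the cheapest trace satisfying $P$. Dynamic programming finds $x_P$ or detects that $P$ is unsatisfiable. Given a parameter $h$, the *test solutions* are the $x_P$ with $|P|\le h$.

> **Algorithm 1: Certify$(h,\tau)$**
>
> 1. Start with all lists $\mathcal U_k$ empty and with no pair of partial solutions marked *refuted*.
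> 2. **Merge.** For $k=1,\dots,K$ and each candidate $v$ at $k$, let $\operatorname{rep}(v)$ be the first $u\in\mathcal U_k$ with the same interface such that $\{u,v\}$ is not refuted. If there is none, append $v$ to $\mathcal U_k$ and set $\operatorname{rep}(v)=v$.
> 3. **Test.** Examine each set $P$ of at most $h$ pins, starting with $P=\emptyset$. If $P$ is satisfiable:
>    - Obtain estimates $\hat r$ of the rewards of all hybrids of $x=x_P$.
>    - If $|\hat r(x^{[k]})-\hat r(x^{[k-1]})|>3\tau$ for some $k$, mark $\{v_k(x),\operatorname{rep}(v_k(x))\}$ as refuted and return to step 2.
> 4. Stop.

> **Algorithm 2: M&T$(T)$**
>
> 1. For all integers $1\le h,j\le\lceil\log_2 (2T)\rceil$, run Certify$(h,2^{-j})$, cutting it off after $\lfloor T^{1/4}\rfloor$ examinations of pin sets. Estimate each requested solution once, by averaging $\lceil\sqrt T\rceil$ consecutive plays, and store the estimate.
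> 2. In all remaining rounds, play the solution with the largest estimate.

All play ends at round $T$.

**Proposition 4.2 (Termination).** *Suppose that every estimate is within $\tau$ of the true reward. Let $\sigma>0$ be such that $\|y-y'\|\le\sigma$ implies $|\phi(y)-\phi(y')|\le\tau$, and put $W=\lceil\sqrt m/\sigma\rceil^m$. Then Certify$(h,\tau)$ stops after at most $(2NW)^{2h+3}$ examinations. At that point, test solutions with the same proxy have rewards within $8K\tau$ of each other.*

The proof is in Appendix A.

## 5 Regret Bounds

**Definition 5.1 (Ledge).** A scalarization $\phi$ has a *ledge* if there are $p,q\in\Omega$ and $\theta\in(0,1)$ such that
$$\phi(p+t(q-p))=\phi(p)<\phi(q)\qquad\text{for all }t\in[0,\theta].$$

**Theorem 5.2 (Dichotomy).** *M&T runs in time polynomial in $n$, $N$ and $T$. Let $\phi$ be tame.*

*(a) If $\phi$ has no ledge, there is $c>0$, depending only on $\phi$, such that on every instance satisfying H.1–H.2, M&T has*
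$$R(T)\le 4N\,T^{1-c}.$$
*Moreover, if $\varepsilon\le1/2$ and $T\ge(N/\varepsilon)^{1/c}$, it commits to a $2\varepsilon$-optimal solution with probability at least $1-1/T$.*

*(b) If $\phi$ has a ledge, there are $A\in\mathbb N$ and $\gamma>0$ with the following property. For every $n$, every $T\le\frac12e^{\gamma n}$ and every algorithm, some instance on $[A]^n$ with singleton subproblems gives $R(T)\ge\gamma T$. This holds even if $\phi$ is known and there is no noise.*

**Theorem 5.3 (Concave Scalarizations).** *There is an absolute constant $c>0$ such that, under H.1–H.2, for every concave $1$-Lipschitz $\phi$, tame or not, M&T has*
$$R(T)\le4mN\,T^{1-c/m^4}.$$

Both upper bounds rest on the following lemma, which does not involve $\phi$. It says that every solution, in objective space, lies near an affine subspace that is spanned several times over by a cube of test solutions.

**Lemma 5.4 (Cube Lemma).** *Let $\kappa\ge1$ be an integer. Let $\eta_0\ge\dots\ge\eta_{m+1}>0$ and $\rho_0,\dots,\rho_m\in(0,\frac1{2m}]$ satisfy $\eta_{e+1}\le\rho_e^2/m$ for all $e$. Suppose that the $\rho_e$ take $\nu$ distinct values and that $h\ge3\kappa m^2\nu$. After any Merge step, for every $x^*\in\mathcal X$ there are a subspace $V$, of some dimension $e$, and a cube $(p,(b_i)_{i\in I})$ with $|I|\le h$ such that:*

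1. *every vertex is the objective vector of a test solution with the same proxy as $x^*$;*
2. *the generators $(\kappa,\eta_e)$-span $V$;*
3. *$\operatorname{dist}(b_i,V)\le\sqrt m\,\eta_{e+1}$ for all $i\in I$;*
4. *$\operatorname{dist}(\mathbf f(x^*)-p,V)\le2K\rho_e$.*

*Proof Sketch of the Upper Bounds.* We walk up the trace of an optimum $x^*$ and place a pin only where it reveals a direction in $\mathbb R^m$ that has not yet been seen often. The number of pins is then independent of $K$, and switching each pin between its two forms gives the cube (Appendix B). When Certify stops, $\phi$ is nearly constant on this cube. A tame function that is constant on such a cube is constant on an open piece of $p+V$. Any better point of $p+V$ would then produce a ledge. Appendix C makes this quantitative, and Appendix D completes the proofs.

**Corollary 5.5 (Regret per Subproblem).** *In Theorem 5.2(a), suppose that each subproblem has at most $d$ variables, each with at most $A$ values. Then $R(T)/K\le4A^dT^{1-c}$, independently of $n$.*

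This follows from $N\le KA^d$. Some power of $A^d$ is unavoidable, since one subproblem can encode an $A^d$-armed bandit.

**Interpretation.** The criterion is usually easy to check. A concave function cannot rise after being constant on a segment. An analytic function that is constant on a segment is constant on the whole chord. Having no ledge is also preserved by strictly increasing transformations. It is preserved by finite minima of continuous functions, since one of them attains the minimum on a subsegment. Up to rescaling, this gives the following examples.

| Polynomial regret and time | Exponentially many evaluations |
|---|---|
| Weighted sum, Tchebycheff, augmented Tchebycheff | Best of two, $\max\{y_1,y_2\}$ |
| Negative $\ell_p$ distance to a target, $p\ge1$ | Median of three objectives |
| Nash and Cobb–Douglas products | Thresholded gain $(y_1-\frac12)_+$ |
| Functions analytic near $\Omega$, and their finite minima | Clipped volume $\prod_j(y_j-\frac12)_+$ |

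**Comparison to prior work.** We know of no earlier polynomial guarantee for general concave or analytic scalarizations of several hidden objectives under this feedback.

The instances in Theorem 5.2(b) have bounded additive objectives on a product space that are $1/n$-Lipschitz in Hamming distance. They therefore satisfy Assumptions A.1–A.4 of Singh et al. For $\phi=\max$, so does the reward itself, viewed as a single objective. Hence their explicit regret bound (Corollary 5.3) cannot hold under those assumptions alone, for any algorithm. Their appendix adds a local additivity assumption for the UCB expert. This observation does not concern their experiments.

## 6 Lower Bounds

The rate $T^{1-c}$ cannot in general be improved to $\sqrt T$.

**Theorem 6.1 (No Square-Root Regret).** *For every $m\ge4$ there is a concave, semialgebraic, $1$-Lipschitz $\phi$ with the following property. For any constants $C$ and $c>4/(m+5)$, no algorithm achieves $R(T)\le CN^CT^{1-c}$ on all instances with singleton subproblems. This holds even if $\phi$ is known.*

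The tree structure is also needed. For a class $\mathcal G$ of graphs, a *$\mathcal G$-instance* has $\mathcal X=[A]^n$ and a known graph $G\in\mathcal G$ on the variables. Each objective is a sum of terms that depend on one vertex or on the two ends of an edge.

**Theorem 6.2 (Treewidth Dichotomy).** *If $\mathcal G$ has bounded treewidth, then every tame $\phi$ without a ledge admits regret at most $C(nA)^CT^{1-c}$ on $\mathcal G$-instances in polynomial time, for some $C,c>0$. If $\mathcal G$ has unbounded treewidth, no such regret bound holds for one fixed concave semialgebraic $\phi$ of three objectives, even without noise and with unlimited computation.*

For weighted sums, by contrast, polynomial regret is information-theoretically possible on every graph. All lower bounds are proved in Appendix E.

## 7 Conclusion

On tree-decomposed spaces, a tame scalarization of hidden objectives can be optimized from scalar feedback at polynomial cost exactly when it has no ledge. One algorithm covers all such scalarizations.

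The result is a classification, and the exponents of M&T are too large for practical use. In the general tame case they are not explicit. In the concave case the best exponent lies between $\Omega(m^{-4})$ and $O(m^{-1})$, and we do not close this gap. Unknown decompositions, and feasible sets such as matchings and spanning trees, remain open.

## References

- Amin, K., Kearns, M., and Syed, U. (2011). Graphical models for bandit problems. *UAI*.
- Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Inform. Comput.* 75.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Bodlaender, H. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.
- Cesa-Bianchi, N. and Lugosi, G. (2012). Combinatorial bandits. *J. Comput. Syst. Sci.* 78.
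- Dadush, D., Léonard, A., Rohwedder, L., and Verschae, J. (2023). Optimizing low dimensional functions over the integers. arXiv:2303.02474.
- Dani, V., Hayes, T., and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Dong, K., Yang, J., and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Fox, J., Kwan, M., and Spink, H. (2023). Geometric and o-minimal Littlewood–Offord problems. *Ann. Probab.* 51.
- Gopalan, P., Klivans, A., and Meka, R. (2012). Learning functions of halfspaces using prefix covers. *COLT*.
- Grebennikov, A. and Kwan, M. (2025). Geometric Littlewood–Offord problems via lattice point counting. arXiv:2505.24699.
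- Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54.
- Han, Y., Wang, Y., and Chen, X. (2021). Adversarial combinatorial bandits with general non-linear reward functions. *ICML*.
- Hunkenschröder, C., Pokutta, S., and Weismantel, R. (2023). Minimizing a low-dimensional convex function over a high-dimensional cube. *SIAM J. Optim.* 33.
- Kwan, M. and Sauermann, L. (2023). Resolution of the quadratic Littlewood–Offord problem. arXiv preprint.
- Liu, Z., Kang, Y., and Lee, T. C. M. (2026). Low-rank single-index bandits with unknown links: From matrices to tensors. arXiv:2609.33025.
- Miller, C. (1994). Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68.
- Mittal, S. and Schulz, A. (2013). A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Oper. Res.* 61.
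- Nie, G., Nadew, Y., Zhu, Y., Aggarwal, V., and Quinn, C. (2023). A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. *ICML*.
- Papadimitriou, C. and Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. *FOCS*.
- Rajaraman, N., Han, Y., Jiao, J., and Ramchandran, K. (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.* 52.
- Rivest, R. and Schapire, R. (1993). Inference of finite automata using homing sequences. *Inform. Comput.* 103.
- Robertson, N. and Seymour, P. (1986). Graph minors V: Excluding a planar graph. *J. Combin. Theory B* 41.
- Sakakibara, Y. (1990). Learning context-free grammars from structural data in polynomial time. *Theoret. Comput. Sci.* 76.
- Singh, E., Wu, D., Yang, C.-Y., Rosing, T., Yu, R., and Ma, Y.-A. (2026). Divide and learn: Multi-objective combinatorial optimization at scale. arXiv:2602.11346.
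- Tyagi, H., Stich, S., and Gärtner, B. (2013). Stochastic continuum armed bandit problem of few linear parameters in high dimensions. arXiv:1312.0232.

# Appendix

## A Termination and Running Time

**Proof of Proposition 4.2.** For a partial solution $u$, let $g(u)$ be the sum of the terms $g_j$ on its subtree. Suppose that $\{u,v\}$ is refuted. The two hybrids involved have true rewards more than $\tau$ apart, and their objective vectors differ by $\pm(g(u)-g(v))$. Hence $\|g(u)-g(v)\|>\sigma$.

By step 2, representatives with the same node and interface are pairwise refuted. If there are at least two, that interface occurs in some solution. Each of them can be inserted into this solution, so their vectors $g(u)$ lie in one translate of $\Omega$. That translate is a union of $W$ cells of diameter at most $\sigma$. There are therefore at most $W$ representatives for each node and interface.

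A candidate is determined by a local assignment and at most two representatives with prescribed interfaces. Since the lists only grow, at most $NW^2$ candidates ever occur. Each return to step 2 refutes a new pair consisting of a candidate and a representative with its interface. So there are at most $NW^3+1$ passes. Each pass examines at most $(2NW^2+1)^h\le(2NW)^{2h}$ pin sets, which gives the stated count.

In the last pass, the estimate of each test solution is within $3K\tau$ of the estimate of its proxy. Two test solutions with the same proxy thus have true rewards within $6K\tau+2\tau\le8K\tau$. ∎

**Running time.** Each truncated run refutes at most $T^{1/4}$ pairs, whether or not its estimates are accurate. It therefore has at most $T^{1/4}+1$ representatives per node and interface, and at most $N(T^{1/4}+1)^2$ candidates. Every step takes time polynomial in $n$ and this number. Hence M&T runs in polynomial time.

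## B Proof of the Cube Lemma

Let $(v_k^*)_k$ be the trace of $x^*$. The *weight* of a candidate at $k$ is the value of $g_k$ on its assignment to $S_k$. For a collection of candidates, $\operatorname{wt}$ denotes the sum of their weights. Thus the trace of $x$ has weight $\mathbf f(x)$.

We process $k=1,\dots,K$ in order and *select* some nodes, by a rule given in Step 2. The root is always selected. Let $J$ be the final set of selected nodes.

**Step 1: Blocks and their vectors.** The *block* $B_k$ consists of $k$ and the blocks of its unselected children. The blocks of the selected nodes partition the tree.

A *filling* of $B_k$ is a choice of candidates $(v_j)_{j\in B_k}$ with $\operatorname{rep}(v_k)=\operatorname{rep}(v_k^*)$ that yields a trace when substituted into the trace of $x^*$. We use three fillings:

- $F_k^*$ is the one taken from $x^*$;
- $F_k$ is the cheapest one;
- $F'_k$ is the cheapest one with $v_k=v_k^*$.

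Put
$$b_k=\operatorname{wt}(F_k)-\operatorname{wt}(F_k').$$
This is a difference of two points of $\Omega$, so $\|b_k\|^2\le m$. It depends only on selections made before $k$.

Once $v_k=v_k^*$ is fixed, the blocks of the unselected children are filled independently. Hence $F_k'$ consists of $v_k^*$ and the fillings $F_j$ of the unselected children $j$. We claim that
$$\operatorname{wt}(F_k^*)=\operatorname{wt}(F_k')-\sum_{i\in B_k\setminus\{k\}}b_i. \tag{1}$$
Indeed, (1) for a child $j$ says that $\operatorname{wt}(F_j^*)-\operatorname{wt}(F_j)=-\sum_{i\in B_j}b_i$. Summing over the unselected children gives (1) for $k$.

Set $p=\sum_{k\in J}\operatorname{wt}(F_k')$. Summing (1) over $J$ gives
$$\mathbf f(x^*)=p-\sum_{k\notin J}b_k. \tag{2}$$

For $Z\subseteq J$, impose the pin $\operatorname{rep}(v_k)=\operatorname{rep}(v_k^*)$ for each $k\in Z$, and the pin $v_k=v_k^*$ for each $k\in J\setminus Z$. Either pin fixes the representative passed from $k$ to its parent. The blocks $B_k$, $k\in J$, can therefore be filled independently. The cheapest trace uses $F_k$ for $k\in Z$ and $F_k'$ otherwise, so it has weight $p+b_Z$. It has the same proxy as $x^*$, because the root is pinned. This proves conclusion 1 for every $I\subseteq J$, provided $|J|\le h$.

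**Step 2: Selecting few nodes.** For each distinct value $\rho$ among $\rho_0,\dots,\rho_m$, create $\kappa m$ empty *bins* of tolerance $\rho$. A bin $\Lambda$ has the matrix
$$M_\Lambda=\rho^4\,\mathrm{Id}+\sum_{i\in\Lambda}b_ib_i^\top .$$
If $b_k^\top M_\Lambda^{-1}b_k>\rho^{-2}$ for some bin, select $k$ and put it in one such bin. No other node is selected, except the root.

Each insertion multiplies $\det M_\Lambda$ by $1+b_k^\top M_\Lambda^{-1}b_k>\rho^{-2}$. A bin with $3m$ entries would therefore satisfy
$$(4m^2)^m\le\rho^{4m-6m}<\det M_\Lambda\le\Big(\frac{\operatorname{tr}M_\Lambda}{m}\Big)^m\le(1+3m)^m,$$
which is impossible. So $|J|\le\kappa m\nu(3m-1)+1\le h$.

Let $k\notin J$ and let $\ell$ be a unit vector. Apply Cauchy–Schwarz with the matrix $M_\Lambda$ as it stood when $k$ was processed. Since bins only grow, every final bin $\Lambda$ of tolerance $\rho$ satisfies
$$\langle\ell,b_k\rangle^2\le\rho^{-2}\Big(\rho^4+\sum_{i\in\Lambda}\langle\ell,b_i\rangle^2\Big). \tag{3}$$

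**Step 3: Pruning.** Start with $V=\mathbb R^m$ and $I=J$, and write $j=\dim V$. Suppose that some unit $\ell_j\in V$ has $|\langle\ell_j,b_i\rangle|\ge\eta_j$ for fewer than $\kappa$ indices $i\in I$. Delete those indices from $I$, replace $V$ by $V\cap\ell_j^\perp$, and repeat.

The process stops at some dimension $e\ge0$, and conclusion 2 then holds. The vectors $\ell_m,\dots,\ell_{e+1}$ form an orthonormal basis of $V^\perp$. Every surviving $i$ has $|\langle\ell_j,b_i\rangle|<\eta_j\le\eta_{e+1}$ for all $j>e$. This gives conclusion 3.

Fewer than $\kappa m$ indices were deleted, and the bins are disjoint. So some bin of tolerance $\rho_e$ is contained in $I$. Apply (3) to this bin. For every $k\notin J$ and every unit $\ell\in V^\perp$,
$$\langle\ell,b_k\rangle^2\le\rho_e^{-2}\big(\rho_e^4+3m\cdot m\eta_{e+1}^2\big)\le4\rho_e^2 .$$
Thus $\operatorname{dist}(b_k,V)\le2\rho_e$, and (2) gives conclusion 4. ∎

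## C Cubes of Small Oscillation

### C.1 Tame Scalarizations

Fix a polynomially bounded o-minimal structure in which $\phi$ is definable. A *definable family* is the collection of fibres of a definable set. We use these standard facts (van den Dries, 1998; van den Dries and Miller, 1996).

- **O.1** Sets described by first-order formulas in definable sets are definable.
- **O.2** A definable set is a finite union of connected $C^1$ submanifolds, and its dimension is the largest of their dimensions. The dimension of a finite union is the maximum of the dimensions. The members of a definable family that have dimension at most $e$ form a definable family.
- **O.3** The finite members of a definable family have bounded cardinality.
- **O.4** Let $\dim Y\le e$, and let $\operatorname{Reg}_eY$ be the set of points of $Y$ near which $Y$ is an $e$-dimensional $C^1$ submanifold. Then $\dim(Y\setminus\operatorname{Reg}_eY)<e$. The set $\operatorname{Reg}_eY$ and its tangent spaces $T_yY$ are definable, uniformly in families.
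- **O.5** If $\mu:(0,\frac12]\to(0,1]$ is definable and nondecreasing, then $\mu(\eta)>\eta^C$ for some $C\ge1$ and all $\eta$.

We also use that $M$ nonzero real numbers have at least $M+1$ distinct subset sums. By projection, the same holds for vectors.

**Lemma C.1 (Cubes in Low-Dimensional Sets).** *Let $\mathcal Y$ be a definable family of subsets of $\mathbb R^m$ of dimension at most $e$. There is $\kappa$ with the following property. If every subspace of dimension at most $e$ misses at least $\kappa$ generators of a cube, then no $Y\in\mathcal Y$ contains all its vertices.*

*Proof.* We use induction on $e$. For $e=0$, the members of $\mathcal Y$ have at most $M$ points for some $M\ge1$, and $\kappa=M$ works.

Let $e\ge1$. For $Y\in\mathcal Y$ and $\ell\in\mathbb R^m$, call $y\in\operatorname{Reg}_eY$ *critical* if $\ell\perp T_yY$. By O.2, the critical points form finitely many connected $C^1$ submanifolds. On each of them $\langle\ell,\cdot\rangle$ has zero derivative and is constant. By O.3, there is $M\ge1$, independent of $Y$ and $\ell$, such that $\langle\ell,\cdot\rangle$ takes at most $M$ values on the critical points.

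Suppose that $Y$ contains a cube as in the statement, with $\kappa\ge M(e+1)$. Choose greedily $M$ disjoint groups of generators, each consisting of $e+1$ linearly independent vectors. This is possible because the span of an incomplete group misses at least $\kappa$ generators, and fewer than $\kappa$ have been used. Let $I'$ be the set of chosen indices, and put
$$Y'=\bigcap_{Z\subseteq I'}(Y-b_Z).$$

We claim that $\dim Y'<e$. Otherwise O.2 and O.4 give a point $y\in\operatorname{Reg}_eY'$ with $y+b_Z\in\operatorname{Reg}_eY$ for all $Z\subseteq I'$. Let $U=T_yY'$. Since $Y'+b_Z\subseteq Y$ and the dimensions agree, $T_{y+b_Z}Y=U$ for every $Z$.

Each of the $M$ groups has a generator outside $U$. Choose $\ell\in U^\perp$ that is orthogonal to none of these $M$ vectors. All the points $y+b_Z$ are critical for $\ell$, yet they give at least $M+1$ values of $\langle\ell,\cdot\rangle$. This contradiction proves the claim.

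The sets of the form $Y'$, for arbitrary $M(e+1)$ vectors, that have dimension less than $e$ form a definable family. Let $\kappa'$ be its constant from the induction hypothesis. The cube with the same base point and the generators outside $I'$ lies in $Y'$. Every subspace of dimension less than $e$ misses at least $\kappa-M(e+1)$ of its generators. So $\kappa=M(e+1)+\kappa'$ gives a contradiction. ∎

**Lemma C.2 (Continuation without Ledges).** *Let $\phi$ be tame with no ledge. There is $\kappa$, and for every $h$ there is $C\ge1$, such that the following holds for all $\eta\in(0,\frac12]$. Consider a cube with vertices in $\Omega$ and at most $h$ generators that $(\kappa,\eta)$-span $V$. Let $q\in\Omega$, and put*
$$\Delta=\max\Big\{\operatorname{osc},\ \max_i\operatorname{dist}(b_i,V),\ \operatorname{dist}(q-p,V)\Big\}.$$
*If $\Delta\le\eta^C$, then $\phi(q)<\phi(p)+\eta$.*

*Proof.* For each $e<m$, apply Lemma C.1 to all intersections of a level set of $\phi$ with an affine subspace that have dimension at most $e$. Let $\kappa$ be the largest resulting constant.

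*The exact case.* We first show that $\Delta=0$ implies $\phi(q)\le\phi(p)$. If $V=\{0\}$, then $q=p$. Otherwise, the set $Y=\{y\in\Omega\cap(p+V):\phi(y)=\phi(p)\}$ contains the cube.

Any subspace $U$ with $\dim U<\dim V$ is orthogonal to some unit vector of $V$, so it misses at least $\kappa$ generators. Lemma C.1 therefore gives $\dim Y=\dim V$. By O.2, $Y$ has a point $p'$ in its interior relative to $p+V$. Since $q\in p+V$, the function $\phi$ is constant on an initial part of the segment from $p'$ to $q$. There is no ledge, so $\phi(q)\le\phi(p')=\phi(p)$.

*The approximate case.* Pad the cube with zero generators until it has exactly $h$. Represent $V$ by its orthogonal projection $\Pi$. Let $\mathcal K_\eta$ be the set of tuples $(p,b_1,\dots,b_h,q,\Pi)$ such that:

- $q$ and all vertices lie in $\Omega$;
- the generators $(\kappa,\eta)$-span $V$;
- $\phi(q)\ge\phi(p)+\eta$.

This set is bounded, and it is closed. To check the spanning condition, let $\Pi_j\to\Pi$ and let $\ell\in V$ be a unit vector. Then $\Pi_j\ell/\|\Pi_j\ell\|\to\ell$, and the $\kappa$-th largest of the numbers $|\langle\ell,b_i\rangle|$ is continuous in $\ell$ and the $b_i$.

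The function $\Delta$ is continuous, and by the exact case it is positive on $\mathcal K_\eta$. Hence $\mu(\eta)=\min\{1,\inf_{\mathcal K_\eta}\Delta\}$ is positive. It is also definable and nondecreasing. By O.5, $\mu(\eta)>\eta^C$ for some $C$. So no tuple with $\Delta\le\eta^C$ lies in $\mathcal K_\eta$. ∎

### C.2 Concave Scalarizations

**Lemma C.3 (Continuation for Concave Functions).** *Let $\phi$ be concave and $1$-Lipschitz, and let $0<\eta\le1$. Consider a cube with vertices in $\Omega$ and at most $h$ generators that $(2,\eta)$-span $V$. Suppose that $\operatorname{osc}\le\delta$ and that $\operatorname{dist}(b_i,V)\le\delta$ for all $i$. Then every $q\in\Omega$ satisfies*
$$\phi(q)\le\phi(p)+\operatorname{dist}(q-p,V)+14m^{3/2}h^2\delta/\eta .$$

*Proof.* The function $y\mapsto\max_{y'\in\Omega}[\phi(y')-\|y-y'\|]$ is a concave $1$-Lipschitz extension of $\phi$ to $\mathbb R^m$. So $\phi$ has a supergradient of norm at most $1$ at every point of $\Omega$. Let $\Pi$ be the projection onto $V$. We will find a vertex $y$ with such a supergradient $\zeta$ satisfying
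$$\|\Pi\zeta\|\le12mh^2\delta/\eta. \tag{4}$$
This is trivial if $V=\{0\}$, so assume otherwise.

The vectors $\beta_i=\Pi b_i$ span $V$. Choose among them a basis $(\beta_j)_{j\in I_0}$ of maximum volume, and let $(\ell_j)_{j\in I_0}$ be the dual basis of $V$. By Cramer's rule, $|\langle\ell_j,\beta_i\rangle|\le1$ for all $i$ and $j$.

For each $j\in I_0$, at least two indices $i$ satisfy $|\langle\ell_j,\beta_i\rangle|\ge\eta\|\ell_j\|$. Within $I_0$ only $i=j$ can do so. Hence one such index lies outside $I_0$.

Draw $\alpha_i$ independently and uniformly from $[-1,1]$ for $i\notin I_0$. For $j\in I_0$, set $\alpha_j=-\sum_{i\notin I_0}\alpha_i\langle\ell_j,\beta_i\rangle$. Then
$$\sum_i\alpha_i\beta_i=0,\qquad\sum_i|\alpha_i|\le h^2 .$$
Fix $j\in I_0$ and condition on all draws except the one at the index just found. This shows that $|\alpha_j|<\eta\|\ell_j\|/(2m)$ has probability at most $1/(2m)$. By a union bound, we can fix the draws so that
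$$|\alpha_j|\ge\eta\|\ell_j\|/(2m)\qquad\text{for all }j\in I_0 .$$

Let $Z=\{i:\alpha_i<0\}$ and $y=p+b_Z$. For $i\notin Z$ the point $y+b_i$ is a vertex, so $\langle\zeta,b_i\rangle\ge-2\delta$. For $i\in Z$ the point $y-b_i$ is a vertex, so $\langle\zeta,-b_i\rangle\ge-2\delta$. Since $\|b_i-\beta_i\|\le\delta$, both cases give $\alpha_i\langle\zeta,\beta_i\rangle\ge-3\delta|\alpha_i|$.

The numbers $\alpha_i\langle\zeta,\beta_i\rangle$ sum to zero, so their absolute values sum to at most $6h^2\delta$. Therefore
$$\|\Pi\zeta\|=\Big\|\sum_{j\in I_0}\langle\zeta,\beta_j\rangle\ell_j\Big\|\le\frac{2m}{\eta}\sum_{j\in I_0}|\alpha_j\langle\zeta,\beta_j\rangle|\le\frac{12mh^2\delta}{\eta},$$
which is (4). Finally,
$$\phi(q)\le\phi(y)+\langle\zeta,q-y\rangle\le\phi(p)+\delta+\sqrt m\,\|\Pi\zeta\|+\operatorname{dist}(q-p,V)+h\delta .$$
Substituting (4) proves the lemma. ∎

## D Total Regret Bounds

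We prove Theorems 5.2(a) and 5.3 together. Fix $\varepsilon\in(0,\frac12]$.

**Parameters.** In the tame case, take $\kappa$ from Lemma C.2, set $h=3\kappa m^2(m+1)$, and take the corresponding $C$. Define
$$\eta_0=\varepsilon,\qquad\rho_e=\frac{\eta_e^C}{2Km},\qquad\eta_{e+1}=\frac{\rho_e^2}{m}.$$
In the concave case, take $\kappa=2$ and $h=6m^2$. Define
$$\rho_0=\dots=\rho_m=\frac{\varepsilon}{4Km},\qquad\eta_0=\frac{\rho_0^2}{m},\qquad\eta_{e+1}=\frac{\varepsilon\,\eta_e}{28m^2h^2}.$$
Both choices satisfy the hypotheses of Lemma 5.4. In both, let $\tau$ be the largest integer power of $2$ with $8K\tau\le\eta_{m+1}$.

**Correctness.** Suppose that all estimates are within $\tau$ of the truth and that Certify$(h,\tau)$ runs until it stops. Apply Lemma 5.4 to its final state and an optimal $x^*$, and put $q=\mathbf f(x^*)$. By Proposition 4.2, the cube has $\operatorname{osc}\le\eta_{m+1}\le\eta_{e+1}$.

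In the tame case,
$$\Delta\le\max\{\sqrt m\,\eta_{e+1},\,2K\rho_e\}\le\eta_e^C.$$
Lemma C.2 then gives $\phi(q)\le\phi(p)+\eta_e\le\phi(p)+\varepsilon$. In the concave case, Lemma C.3 with $\delta=\sqrt m\,\eta_{e+1}$ gives $\phi(q)\le\phi(p)+\varepsilon/2+\varepsilon/2$.

The point $p$ is the objective vector of a test solution, which has been estimated. So the solution with the largest estimate, over all runs, is within $\varepsilon+2\tau\le2\varepsilon$ of optimal.

**Cost.** In the tame case, $1/\tau\le(K/\varepsilon)^{O_\phi(1)}$. Apply O.5 to
$$t\mapsto\min\big\{1,\ \inf\{\|y-y'\|:|\phi(y)-\phi(y')|\ge t\}\big\},$$
which is positive by uniform continuity. This allows $\sigma=\tau^{O_\phi(1)}$ in Proposition 4.2. In the concave case, $1/\tau\le(mK/\varepsilon)^{O(m)}$ and we take $\sigma=\tau$, so $W\le(mK/\varepsilon)^{O(m^2)}$.

Let $E=\max\{2^h,\ 1/\tau,\ K/\varepsilon,\ (2NW)^{2h+3}\}$. Then
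$$E\le(N/\varepsilon)^{O_\phi(1)}\ \text{ (tame)},\qquad E\le(mN/\varepsilon)^{O(m^4)}\ \text{ (concave)}. \tag{5}$$

**Regret.** Suppose that $T\ge E^{C_0}$ for a sufficiently large absolute constant $C_0$. Then the following hold.

- M&T runs Certify$(h,\tau)$. If the estimates are accurate, this run stops before its cutoff.
- By the Azuma–Hoeffding inequality, each estimate errs by more than $\tau$ with probability at most $2e^{-\tau^2\sqrt T/2}\le T^{-2}$. There are at most $T$ estimates.
- Step 1 of M&T uses at most $\lceil\log_2(2T)\rceil^2\,T^{1/4}(K+1)\lceil\sqrt T\rceil\le\varepsilon T$ rounds.

So with probability at least $1-1/T$, M&T commits to a $2\varepsilon$-optimal solution. Hence $R(T)\le3\varepsilon T+1\le4\varepsilon T$.

In the tame case, (5) shows that $T\ge(N/\varepsilon)^{1/c}$ suffices, for some $c>0$ depending only on $\phi$. Take $\varepsilon=NT^{-c}$. In the concave case, take $\varepsilon=mNT^{-c/m^4}$ with a small absolute $c$. If the chosen $\varepsilon$ exceeds $1/2$, the bound $R(T)\le4\varepsilon T$ is trivial. ∎

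## E Proofs of the Lower Bounds

### E.1 Ledges: Theorem 5.2(b)

Let $p,q,\theta$ describe a ledge, and set $A=\lceil2/\theta\rceil$. Draw $x^*$ uniformly from $[A]^n$. Let $a(x)$ be the fraction of positions at which $x$ agrees with $x^*$, and put
$$\mathbf f(x)=p+a(x)(q-p).$$
This is a sum over positions with values in $\Omega$. We have $r(x^*)=\phi(q)$, and $r(x)=\phi(p)$ whenever $a(x)\le\theta$. For fixed $x$, Hoeffding's inequality gives $\Pr[a(x)>\theta]\le e^{-\theta^2n/2}$.

Fix the algorithm's randomness, and consider the $T$ solutions it plays when every answer is $\phi(p)$. They do not depend on $x^*$. If $T\le\frac12e^{\theta^2n/2}$, then with probability at least $1/2$ they all satisfy $a(x)\le\theta$. In that event they are the actual plays. So some $x^*$ gives $R(T)\ge\frac12(\phi(q)-\phi(p))T$. Take $\gamma=\frac12\min\{\theta^2,\phi(q)-\phi(p)\}$. ∎

In the next two proofs we construct a concave, Lipschitz, semialgebraic $\psi$ on $[-1,1]^m$. Fixed affine changes of domain and range turn it into a $1$-Lipschitz $\phi:\Omega\to[\frac14,\frac34]$.

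### E.2 The Exponent of $T$: Theorem 6.1

**The scalarization.** Let $s=m-3$. For $y\in\mathbb R^s$ and real $a,w,v$, define
$$H(y,a)=(\|y\|+a)_+^2+(\|y\|-a)_+^2,\qquad\psi(y,a,w,v)=\min\{w-H(y,a),\,v\}.$$
The function $H$ is convex and homogeneous of degree two, so $\psi$ is concave. For integer $y$,
$$H(y,1)=2\|y\|^2+2-\mathbf 1[y=0].$$

**The space.** Let $Q$ be the product of the first $k$ primes $\pi_1,\dots,\pi_k$. Position $j\le k$ chooses $\alpha\in\{0,\dots,\pi_j-1\}^s$. It contributes the unique vector in $\{0,\dots,Q-1\}^{s+1}$ congruent to $(\alpha,\|\alpha\|^2)$ modulo $\pi_j$ and to $0$ modulo $Q/\pi_j$. One more position chooses $\beta\in\{0,\dots,k-1\}^{s+1}$ and contributes $-Q\beta$.

Write $(y,w)$ for the total. Its entries have absolute value less than $kQ$, and $w\equiv\|y\|^2\pmod Q$. Let $M=\lfloor\sqrt{Q/s}\rfloor$. By the Chinese remainder theorem, every $y\in\{0,\dots,M-1\}^s$ is attained with $w=\|y\|^2<Q$.

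**The objectives.** Hide $y^*\in\{0,\dots,M-1\}^s$, let $\lambda=1/(4mkQ)$, and put
$$\mathbf f=\Big(\lambda(y-y^*),\ \ \lambda,\ \ 2\lambda^2\big(w-2\langle y,y^*\rangle+\|y^*\|^2+1\big),\ \ \lambda^2(Q-w)\Big).$$
This lies in $[-1,1]^m$. It is affine in $(y,w)$, so it is a sum over positions. Moreover,
$$\psi(\mathbf f)=\lambda^2\min\big\{2(w-\|y\|^2)+\mathbf 1[y=y^*],\ \ Q-w\big\}. \tag{6}$$
If $w>\|y\|^2$, the congruence forces $w\ge Q$. Hence (6) is at most $0$ whenever $y\ne y^*$. It equals $\lambda^2$ at $(y^*,\|y^*\|^2)$. Let $\gamma=\Theta_m(\lambda^2)$ be this gap after rescaling.

**Change of measure.** We use Bernoulli rewards and argue as in Auer et al. (2002). Define a reference model by deleting the indicator from (6). It differs from the instance $y^*$ only on solutions with $y=y^*$, and there by at most $\gamma$.

Under the reference model, some $y^*$ has its solutions played at most $T/M^s$ times in expectation. The Kullback–Leibler divergence of the reference history from the history of that instance is then at most $6\gamma^2T/M^s$. Take $T=\lfloor M^s/(48\gamma^2)\rfloor$. Pinsker's inequality bounds the total variation distance by $1/4$.

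For large $k$, the algorithm therefore plays solutions with $y=y^*$ at most $T/2$ times in expectation on that instance. So $R(T)\ge\gamma T/2$.

As $k\to\infty$, both $k$ and $\pi_k$ are $Q^{o(1)}$. Thus $N=Q^{o(1)}$, $\gamma=Q^{-2-o(1)}$ and $T=Q^{4+s/2+o(1)}$. It follows that $N=T^{o(1)}$ and $R(T)\ge T^{1-4/(m+5)-o(1)}$. ∎

### E.3 Treewidth: Theorem 6.2

If $\mathcal G$ has bounded treewidth, a decomposition with $O(n)$ bags of bounded size can be found in linear time (Bodlaender, 1996). Theorem 5.2(a) then applies with $N$ polynomial in $n$ and $A$.

For the converse, use the concave function
$$\psi(y_1,y_2,y_3)=\min\{y_2-\min(y_1,0)^2,\ y_3\}.$$
Suppose that $R(T)\le C(nA)^CT^{1-c}$ is achievable, and fix an integer $s>2C/c$.

Every graph of sufficiently large treewidth has an $s\times s$ grid minor (Robertson and Seymour, 1986). Fix such a graph $G\in\mathcal G$, with branch sets $B_{ij}$. The sets $X_i=\bigcup_j(B_{ij}\cup B_{ji})$ are connected, and each vertex lies in at most two of them.

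Let $A=Q^2$. The value of a vertex encodes a symbol in $[Q]$, its *$i$-symbol*, for each $X_i$ containing it. Let $v(x)$ count the pairs $(i,\text{edge inside }X_i)$ for which the two ends have different $i$-symbols. If $v(x)=0$, then $x$ encodes a word $u\in[Q]^s$. Every word is encoded by some $x$.

Hide a uniformly random word $u^*$, and fix one vertex in each $B_{ij}$. Let $w_{ij}(x)$ indicate that this vertex has $i$-symbol $u^*_i$ and $j$-symbol $u_j^*$. Put
$$z=\sum_iw_{ii}-(s-1),\qquad w=\sum_{i,j}w_{ij}-2(s-1)\sum_iw_{ii}+(s-1)^2,$$
$$\mathbf f=\big(\lambda z,\ \lambda^2w,\ \lambda^2(1-4s^2v)\big).$$
These are sums of vertex and edge terms. Choose $\lambda>0$, depending only on $G$ and $s$, so that $\mathbf f\in[-1,1]^3$. There are two cases.

- If $v\ge1$, then $w-\min(z,0)^2\ge-3s^2\ge1-4s^2v$. So $\psi(\mathbf f)=\lambda^2(1-4s^2v)$, which is negative and does not depend on $u^*$.
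- If $v=0$, then $w=z^2$. Also $z$ is an integer with $z\le1$, and $z=1$ exactly when $u=u^*$. So $\psi(\mathbf f)=\lambda^2\,\mathbf 1[u=u^*]$.

Each evaluation thus tests at most one guess for $u^*$. With $T=\lfloor Q^s/2\rfloor$, every guess fails with probability at least $1/2$, as in Section E.1. Hence some $u^*$ gives $R(T)\ge\gamma T$, where $\gamma>0$ does not depend on $Q$.

The assumed bound now implies $\gamma T^c\le C(nQ^2)^C$. Since $G$ is fixed and $sc>2C$, this fails as $Q\to\infty$. ∎
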